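# The Shapley Value of a Dataset under Nonsmooth Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamine, Heymann, Vono and Loiseau showed that the Shapley value of a fixed dataset among $I$ data owners lies within $O(1/I)$ of an explicit leading term, provided the utility is a smooth functional of the mean embedding. We prove this bound without differentiability. Our result covers every Lipschitz function of a finite-dimensional embedding. For almost every dataset, it also covers every Lipschitz score of a finite-dimensional model fitted smoothly from an RKHS embedding. The gradient is replaced by a Gaussian average of increments, whose scale varies with the coalition size. We then identify the entire term of order $1/I$, with a power saving in the remainder. This term is deterministic for smooth utilities. At a kink it has an explicit non-Gaussian limit law, so no deterministic approximation can improve on $O(1/I)$. As an application, we show that DU-Shapley, which is consistent for smooth utilities, can be inconsistent for a piecewise linear one.

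## 1 Introduction

When several organizations pool their data to train a model, the benefit must be divided among them. The Shapley value [14] is the standard rule for this *dataset valuation* problem [2, 3, 8]. It pays each owner an average of its marginal contributions to coalitions of the others. There are exponentially many coalitions, so the value is hard both to compute and to interpret.

Tamine et al. [15] showed that it simplifies in a large population. They fix an owner $i$, draw $I-1$ other owners independently, and take the utility to be a function $F$ of the mean embedding of the pooled data. Their main theorem states that, if $\nabla F$ is bounded and Lipschitz, then

$$
\mathbb E|\phi_i^I-\Theta_i^I|=O(1/I),\qquad 
\Theta_i^I=\frac{n_i}{\bar n}\langle\nabla F(\mu^\star),\mu_i-\mu^\star\rangle\,\frac{H_{I-1}}{I}. \tag{1}
$$

Here $n_i$ and $\mu_i$ are the size and embedding of the fixed dataset, and $\bar n$ and $\mu^\star$ are their population counterparts. They list smoothness among the limitations of the result.

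Many scores are only Lipschitz. Absolute error, hinge loss, worst-group risk and fairness gaps are examples. Their kinks can occur exactly at the population model: a minimax model often ties several groups, and a fair model has zero gap. The gradient in (1) then does not exist. In this paper we find the term that replaces $\Theta_i^I$, with no assumption of convexity or piecewise smoothness on the score and no density or non-lattice condition on the data. Our contributions are the following.

- **(a)** For a class of utilities that contains the class of [15] and all Lipschitz functions of finitely many features, the Shapley value is within $O(1/I)$ in $L^1$ of an explicit deterministic term. A refined expansion has error $O(I^{-1-\gamma})$ with $\gamma>0$. Under the hypotheses of (1), its error is $O(I^{-3/2}\log I)$, which is optimal (Theorem 3.2).
- **(b)** At a kink, we compute the coefficient of $\log I/I$ and the limit law of the fluctuations, which have order $1/I$ and are not Gaussian (Corollary 3.3 and Theorem 3.4).
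- **(c)** Stratified Monte Carlo still tracks the leading term, whereas DU-Shapley can have the wrong leading constant (Section 4).

**Related works.** The closest result is [15, Theorem 3.2]. Two later analyses also use derivatives of the utility. Liu et al. [10] prove convergence at rate $n^{-1/2}$ to a *Shapley density*, for twice differentiable scores and embeddings normalized by the total sample size $n$. Mao and Liu [12] approximate Data Shapley by Taylor expansions at each coalition size. Kwon and Zou [9] and Wu et al. [16] treat the contribution of each size as a U-statistic, a viewpoint that we use. The normal limit in [16] concerns an estimator built from coalitions of size $o(\sqrt n)$. Our non-Gaussian limit comes from coalitions of size proportional to $I$.

The idea of averaging a non-unique gradient over Gaussian fluctuations of a random coalition is due to Hart [5], who used it for nonatomic market games. Mertens [13] developed another value for nondifferentiable nonatomic games. Corollary 3.3 is an analogue of Hart's formula. Theorem 3.2 is a quantitative statement about finite games, and it holds even when the rescaled value has no limit (Example 5.2). Its proof shows that summing over coalition sizes removes lattice effects. Decrouez and Hall [1] found a related phenomenon in Edgeworth expansions for sums of means with different sample sizes. We also use a subadditivity argument for characteristic functions in the style of Halász [4], and a Gaussian coupling of Zhai [17].

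**Notation.** Hilbert and Euclidean norms are written $\|\cdot\|$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We set $[k]=\{1,\dots,k\}$, $H_k=\sum_{j\le k}1/j$ and $m=I-1$. The constants $C,c>0$ may change from line to line. They may depend on the model of Section 2, but they depend on the score $\Psi$ only through its Lipschitz constant. They never depend on $I$ or on a coalition size.

## 2 Problem Setup

### 2.1 The sequence of games

We use the population model of [15]. Let $\mathcal H$ be an RKHS on a data space $\mathcal Z$, with strongly measurable feature map $\varphi$. A dataset $D$ is a finite multiset in $\mathcal Z$. Its embedding is $\mu(D)=|D|^{-1}\sum_{z\in D}\varphi(z)$, with $\mu(\emptyset)=0$. The fixed player $i$ owns a deterministic nonempty dataset $D_i$. The surrounding players have labels $1,2,\dots$, all distinct from the symbol $i$.

**Assumption 2.1 (Bounded features and independent owners).** The map $\varphi$ is bounded. The datasets $D_1,D_2,\dots$ are i.i.d., with $1\le |D_j|\le n_{\max}$.

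Write $n_j=|D_j|$ and $\mu_j=\mu(D_j)$, and let $\mu_S$ be the embedding of the data pooled by a coalition $S$. Put $\bar n=\mathbb E n_1$ and $\mu^\star=\mathbb E[n_1\mu_1]/\bar n$. For a utility $F:\mathcal H\to\mathbb R$, the Shapley value of $i$ in the game on $\{i\}\cup[m]$ is

$$
\phi_i^I=\frac1I\sum_{k=0}^{m}\binom mk^{-1}\sum_{S\subseteq[m],\,|S|=k}\Delta_i(S),\qquad \Delta_i(S)=F(\mu_{S\cup\{i\}})-F(\mu_S).
$$

### 2.2 Nonsmooth utilities of empirical embeddings

Call a map on $\mathcal H$ *smooth* if it has a bounded and Lipschitz Fréchet derivative.

**Assumption 2.2 (Composite utility).** For some finite $d\ge1$,
$$F=F_0+\Psi\circ\Gamma,$$
where $F_0:\mathcal H\to\mathbb R$ and $\Gamma:\mathcal H\to\mathbb R^d$ are smooth and $\Psi:\mathbb R^d\to\mathbb R$ is Lipschitz.

One may read $\Gamma$ as the training map and $\Psi$ as the score. The class of [15] is the case $\Psi=0$, $\Gamma=0$. If $\mathcal H$ is finite-dimensional, taking $F_0=0$ and $\Gamma=\mathrm{id}$ gives every Lipschitz $F$.

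**Example 2.1 (Ridge regression).** For bounded data $(x,y)$ in Euclidean space, let $\varphi(x,y)=(xx^\top,yx)$. The ridge map $(P,r)\mapsto(P+\lambda\,\mathrm{Id})^{-1}r$, with $\lambda>0$, is $C^\infty$ near the compact closed convex hull of $\varphi(\mathcal Z)\cup\{0\}$. A cutoff turns it into a smooth map $\Gamma$ without changing the game. The score $\Psi$ may be minus the absolute or hinge loss on a validation set, or the worst of these over several groups.

### 2.3 Population fluctuations

Let $\theta^\star=\Gamma(\mu^\star)$ and $\theta_k=\Gamma(\mu_{[k]})$, and let $A$ be the derivative of $\Gamma$ at $\mu^\star$. Define

$$
a_i=\frac{n_i}{\bar n}\langle\nabla F_0(\mu^\star),\mu_i-\mu^\star\rangle,\qquad 
b=\frac{n_i}{\bar n}A(\mu_i-\mu^\star),\qquad 
\xi_j=\frac{n_j}{\bar n}A(\mu_j-\mu^\star).
$$

The vectors $\xi_j$ are i.i.d., bounded and centered. Let $\Sigma$ be their covariance, $\Sigma^+$ its pseudoinverse and $V\subseteq\mathbb R^d$ its range. Throughout, $Z\sim\mathcal N(0,\Sigma)$ is independent of the data.

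**Assumption 2.3 (Range condition).** Either $\Gamma$ is affine, or $b\in V$.

This holds for every $D_i$ if $\Gamma$ is affine or $\Sigma$ is invertible. In particular, it is no restriction in the setting of [15]. In general it holds for almost every $D_i$ under the population law, since $\xi_1\in V$ almost surely.

## 3 Asymptotic Characterization of the Shapley Value

A coalition of $k$ owners fits a model distributed roughly as $\theta^\star+Z/\sqrt k$, and adding $D_i$ moves this model by about $b/k$. Once all $m$ datasets are known, a random $k$-subset instead fluctuates around $\theta_m$, with covariance about $(1/k-1/m)\Sigma$. These observations suggest two approximations.

**Definition 3.1 (Leading and conditional terms).** For $t\ge0$ and $k\ge1$, let

$$
\Psi_t(\theta)=\mathbb E\,\Psi(\theta+\sqrt t\,Z),\qquad Q_k(t,\theta)=\Psi_t(\theta+b/k)-\Psi_t(\theta).
$$

The leading term and the conditional term are

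$$
\Xi_i^I=\frac1I\sum_{k=1}^m\Big[\frac{a_i}k+Q_k\Big(\frac1k,\theta^\star\Big)\Big],\qquad
\widehat\Xi_i^I=\frac1I\sum_{k=1}^m\Big[\frac{a_i}k+Q_k\Big(\frac1k-\frac1m,\theta_m\Big)\Big].
$$

A central limit theorem alone does not justify these formulas. A Gaussian coupling locates $\theta_k$ only to within about $1/k$, which is the size of the shift $b/k$. In fact, the approximation can fail at a given size. Let each owner hold one uniform sign in $\mathbb R$, let $D_i=\{1/2\}$, and take the $1$-Lipschitz utility $F=\Psi=\operatorname{dist}(\cdot,k^{-1}\mathbb Z)$. Then $k\,\mathbb E\Delta_i([k])\to1/2$, whereas $kQ_k(1/k,0)\to0$. The main work is to show that such errors cancel across sizes, uniformly over Lipschitz scores.

**Theorem 3.2 (Expansion without smoothness).** Suppose Assumptions 2.1–2.3 hold, and let $I\ge2$.

1. The leading term satisfies
$$\mathbb E\big|\phi_i^I-\Xi_i^I\big|\le \frac CI .$$
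2. The series
$$B_i=\Delta_i(\emptyset)+\sum_{k=1}^\infty\Big(\mathbb E\Delta_i([k])-\frac{a_i}k-Q_k\Big(\frac1k,\theta^\star\Big)\Big)$$
converges, $|B_i|\le C$, and
$$\mathbb E\Big|\phi_i^I-\widehat\Xi_i^I-\frac{B_i}I\Big|\le \frac C{I^{1+\gamma}},\qquad \gamma=\frac1{160(d+1)}.$$
3. If $\Psi=0$, then $\Xi_i^I=\widehat\Xi_i^I=\Theta_i^I$ and
$$\Big\|\phi_i^I-\Theta_i^I-\frac{B_i}I\Big\|_2\le C\,\frac{\log I}{I^{3/2}}.$$

Appendix B.1 contains the proof. The cancellation comes from the normalization of the embedding. As owners join a coalition of size $k$, they dilute its current deviation from the population. On the scale $1/k$, the model therefore follows a random walk with a random drift of order $k^{-1/2}$. Over $k^{3/5}$ steps, this drift carries the walk across any lattice on which its increments may lie. Lemma A.3 makes this precise.

Part 3 is a short variance computation, and its rate cannot be improved. For uniform signs and $F(x)=x$, one has $I\phi_i^I=\mu_i+(H_I-1)(\mu_i-\mu_{[m]})$, whose standard deviation is $(H_I-1)/\sqrt m$.

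When $b\in V$, Lemma A.2 gives

$$
\Xi_i^I=\frac{a_iH_m+\langle g_I,b\rangle}{I}+O(1/I),\qquad g_I=\sum_{k=1}^m k^{-1/2}\,\mathbb E\big[\Psi(\theta^\star+Z/\sqrt k)\,\Sigma^+Z\big].
$$

Thus one vector $g_I$, which involves no retraining, prices the nonsmooth part for all such datasets.

The sum simplifies further when $\Psi$ is *directionally differentiable at $\theta^\star$*. By this we mean that

$$\dot\Psi(h)=\lim_{r\downarrow0}\frac{\Psi(\theta^\star+rh)-\Psi(\theta^\star)}r$$

exists for every $h\in V$. This is true of convex scores, concave scores and finite minima of smooth scores. The function $\dot\Psi$ is Lipschitz and positively homogeneous. For $b\in V$, Rademacher's theorem shows that $f=\partial_b\dot\Psi$ exists almost everywhere on $V$. It is bounded and homogeneous of degree zero.

**Corollary 3.3 (First-order signal at a kink).** Suppose Assumptions 2.1 and 2.2 hold, $b\in V$, and $\Psi$ is directionally differentiable at $\theta^\star$. Then

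$$\frac I{\log I}\,\phi_i^I\xrightarrow{\ L^1\ }\bar a_i:=a_i+\mathbb Ef(Z).$$

If also $\Psi(\theta^\star+h)=\Psi(\theta^\star)+\dot\Psi(h)+O(\|h\|^{1+\alpha})$ on $V$ for some $\alpha>0$, then $\mathbb E|\phi_i^I-\bar a_iH_{I-1}/I|=O(1/I)$.

See Appendix B.2 for the proof. If $\Psi$ is differentiable at the single point $\theta^\star$, then $f$ is constant and $\bar a_i$ is the coefficient in (1). At a kink, the coefficient can depend on the covariance of the owners as well as on their mean. The fluctuations also become much larger than in the smooth case.

**Theorem 3.4 (Limit law and optimality).** Under the hypotheses of the first assertion of Corollary 3.3,

$$
I(\phi_i^I-\Xi_i^I)\xrightarrow{\ d\ }B_i+\omega(Z),\qquad 
\omega(z)=\int_0^1\Big(\mathbb Ef\big(\sqrt s\,z+\sqrt{1-s}\,Z\big)-\mathbb Ef(Z)\Big)\frac{ds}s .
$$

If $f(Z)$ is not almost surely constant, then $\omega(Z)$ is neither constant nor Gaussian, and every deterministic sequence $(r_I)$ satisfies

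$$\liminf_{I\to\infty}I\,\mathbb E|\phi_i^I-r_I|>0.$$

This is proved in Appendix B.3.

## 4 Implications for Shapley Estimators

For smooth utilities with a nonzero signal, stratified Monte Carlo and DU-Shapley are both consistent in relative error [15, Proposition 4.4]. Without smoothness they behave differently.

**Sampling owners.** Stratified Monte Carlo [11] replaces the average over $k$-subsets by an average over one or more uniform $k$-subsets, with all draws independent. Given the data, it is unbiased. By Lemma A.1(b), its conditional variance is at most $CI^{-2}\sum_k(k+1)^{-2}\le CI^{-2}$. Theorem 3.2 therefore gives $\mathbb E|\widehat\phi^I_{i,\mathrm{strat}}-\Xi_i^I|\le C/I$.

**Sampling datapoints.** DU-Shapley [2] replaces a coalition of size $k$ by $\lfloor km^{-1}\sum_{j\le m}n_j\rfloor$ points drawn without replacement from the pooled surrounding data. This preserves the population mean, but it can change the covariance that enters Corollary 3.3.

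**Proposition 4.1 (DU-Shapley can be inconsistent).** Let $e_1,e_2$ be the standard basis of $\mathcal H=\mathbb R^2$. Let $D_j=\{\epsilon_je_1,\epsilon_je_2\}$ for independent uniform signs $\epsilon_j$, let $D_i=\{e_1,e_2\}$, and let $F(x)=\min\{x_1,x_2,0\}$. Then

$$\frac I{\log I}\,\phi_i^I\xrightarrow{\ L^1\ }\frac14,\qquad \frac I{\log I}\,\mathbb E\widehat\phi^I_{i,\mathrm{DU}}\longrightarrow\frac38,$$

and $\widehat\phi^I_{i,\mathrm{DU}}/\phi_i^I$ does not tend to $1$ in probability.

The proof is in Appendix B.4.

## 5 Evaluating the Leading Term

The following examples have $F_0=0$. The first gives a closed form. The other two show why the theorem needs a sum over scales and a finite $d$.

**Example 5.1 (Worst-group scores).** Let $\Psi=\min_rU_r$ for finitely many smooth scores $U_r$, and let $b\in V$. Let $\mathcal G$ be the set of groups attaining the minimum at $\theta^\star$, and assume their gradients have distinct projections on $V$. Then $\dot\Psi(h)=\min_{r\in\mathcal G}\langle\nabla U_r(\theta^\star),h\rangle$. Corollary 3.3 applies with $\alpha=1$ and gives

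$$\phi_i^I=\frac{H_{I-1}}I\sum_{r\in\mathcal G}p_r\langle\nabla U_r(\theta^\star),b\rangle+O_{L^1}(1/I),$$

where $p_r$ is the probability that $r$ minimizes $\langle\nabla U_r(\theta^\star),Z\rangle$ over $\mathcal G$.

**Example 5.2 (No limiting coefficient).** Let each owner hold one uniform sign, let $D_i=\{1\}$, and let $F(x)=\Psi(x)=\int_0^x\sin\log\log(e+1/|s|)\,ds$. By Lemma A.2(c) and dominated convergence,

$$kQ_k(1/k,0)=\mathbb E\sin\log\log\big(e+\sqrt k/|Z|\big)+O(k^{-1/2})=\sin\log(\tfrac12\log k)+o(1).$$

Comparing the sum in Definition 3.1 with $\int_0^{\log I}\sin\log(u/2)\,du$ yields

$$\frac I{\log I}\,\phi_i^I=\frac1{\sqrt2}\sin\Big(\log\big(\tfrac12\log I\big)-\frac\pi4\Big)+o_{L^1}(1).$$

Hence no fixed multiple of $H_{I-1}/I$ is a valid leading term for this Lipschitz utility.

**Example 5.3 (Failure for $d=\infty$).** Let $\mathcal H=\mathbb R\oplus\ell^2$, with basis $e_0,e_1,\dots$, and let $\Gamma=\mathrm{id}$. Each owner holds one point, equal to each of $\pm e_n$ with probability $p_n/2$, where $p_n\propto n^{-5/4}$ for $n\ge1$. Let $D_i=\{e_0\}$. With $\mathcal B$ the unit ball of $\ell^1$, take the $1$-Lipschitz score

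$$\Psi(x_0,x)=\min\{|x_0|,\operatorname{dist}_{\ell^2}(x,\mathcal B)\}.$$

Every coalition has $x\in\mathcal B$, so $\phi_i^I=0$. On the other hand, $Z_0=0$ and $Z_n=\sqrt{p_n}\,G_n$ for independent standard normal $G_n$. By Cauchy–Schwarz and the law of large numbers,

$$k\operatorname{dist}_{\ell^2}(Z/\sqrt k,\mathcal B)\ge k^{-1/2}\sum_{n\le k^2}|Z_n|-1\ge ck^{-7/4}\sum_{n\le k^2}|G_n|-1\longrightarrow\infty\quad\text{a.s.}$$

Thus $kQ_k(1/k,0)\to1$ and $\Xi_i^I\sim\log I/I$, so Theorem 3.2(1) fails.

## 6 Conclusion

The $O(1/I)$ approximation of [15] extends to Lipschitz scores once the gradient is replaced by Gaussian averages at all coalition scales. This rate is optimal for deterministic approximations. To go below it, it suffices to use one observed quantity, the model $\theta_m$ fitted on all the surrounding data.

**Limitations.** We have not optimized $\gamma$, and the constants depend on $d$ and on the smallest positive eigenvalue of $\Sigma$. We do not treat a nonlinear $\Gamma$ with $b\notin V$, discontinuous scores such as validation accuracy, or dependent owners.

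---

**Outline.** Appendix A proves five lemmas, of which Lemmas A.3 and A.4 establish the cancellation across sizes. Appendix B derives the results of Sections 3 and 4.

**Notation.** Put $\delta=2\gamma=1/(80(d+1))$, $\nu_j=n_j/\bar n$ and $y_j=\nu_j(\mu_j-\mu^\star)$. For a surrounding player, $\mathbb E\nu_j=1$, $\mathbb Ey_j=0$ and $\xi_j=Ay_j$. Define

$$
T_k=\sum_{j\le k}\nu_j,\qquad W_k=\sum_{j\le k}\xi_j,\qquad M_k=\mu_{[k]}-\mu^\star=\frac1{T_k}\sum_{j\le k}y_j,\qquad x_k=AM_k=\frac{W_k}{T_k}.
$$

Write $\Delta_k=\Delta_i([k])$, with $\Delta_0=\Delta_i(\emptyset)$, and $\mathcal F_k=\sigma(D_1,\dots,D_k)$. For a function $X$ of $D_1,\dots,D_m$, let $\mathsf UX$ be its average over all orderings of these datasets. The operator $\mathsf U$ is a contraction on $L^1$, and

$$I\phi_i^I=\sum_{k=0}^m\mathsf U\Delta_k. \tag{2}$$

## A Technical Lemmas

Besides the Berry–Esseen theorem, we use three known facts.

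**(F1)** [6, Theorem 5.2]. If $X\in L^2$ is a symmetric function of $D_1,\dots,D_k$ and $k\le m$, then $\operatorname{Var}(\mathsf UX)\le(k/m)\operatorname{Var}X$.

**(F2)** [17, Theorem 1.1]. A sum of $k$ i.i.d. centered vectors in $\mathbb R^d$, each of norm at most $\beta$, can be coupled with a centered Gaussian vector of the same covariance at $L^2$ distance at most $5\sqrt d\,\beta\log(ek)$.

**(F3)** (Mehler's formula [7, Chapter 4]). Let $Z,Z'$ be centered and jointly Gaussian, each with covariance $\Sigma$ and with cross-covariance $\varrho\Sigma$. If $g(Z)\in L^2$ has orthogonal Hermite decomposition $\sum_{r\ge0}g^{[r]}(Z)$, then $\mathbb E[g(Z')\mid Z]=\sum_r\varrho^rg^{[r]}(Z)$. In particular, $|\operatorname{Cov}(g(Z),g(Z'))|\le|\varrho|\operatorname{Var}g(Z)$.

**Lemma A.1 (Linearization of the training map).** For $k\ge1$:

(a) $ck\le T_k\le n_{\max}k$, $\ \|M_k\|_2\le Ck^{-1/2}$, and
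$$\|x_k-W_k/k\|_1+\|\theta_k-\theta^\star-W_k/k\|_1\le C/k.$$

(b) $|\Delta_i(S)|\le C/(|S|+1)$ for every coalition $S$ of surrounding players, and
$$\|\Gamma(\mu_{[k]\cup\{i\}})-\theta_k-b/k\|_2\le Ck^{-3/2}.$$

*Proof.* (a) We have $1/n_{\max}\le\nu_j\le n_{\max}$. By independence, $\sum_{j\le k}y_j$, $W_k$ and $T_k-k$ have $L^2$ norm at most $C\sqrt k$. Apply Cauchy–Schwarz to $x_k-W_k/k=W_k(k-T_k)/(kT_k)$, and use the Taylor bound $\|\theta_k-\theta^\star-x_k\|\le C\|M_k\|^2$.

(b) As in [15], for nonempty $S$,
$$\mu_{S\cup\{i\}}-\mu_S=\alpha_S(\mu_i-\mu_S),\qquad \alpha_S=\frac{\nu_i}{\nu_i+\sum_{j\in S}\nu_j}.$$
This also holds for $S=\emptyset$. The first claim follows because $F$ is Lipschitz. Next, $|\alpha_{[k]}-\nu_i/k|\le C(1+|T_k-k|)/k^2$. A Taylor expansion of $\Gamma$ at $\mu_{[k]}$ therefore bounds the vector in the second claim by $C\|M_k\|/k+C(1+|T_k-k|)/k^2$. Take $L^2$ norms. ∎

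Let $\mathcal A=\mathbb R^d$ if $b\in V$, and $\mathcal A=\theta^\star+V$ otherwise. In the second case $\Gamma$ is affine, so $\theta_k=\theta^\star+x_k$. Thus $\theta_k\in\mathcal A$ almost surely in both cases.

**Lemma A.2 (Gaussian increments).** Let $k,l\ge1$ and $s,t\ge0$.

(a) The function $Q_k(t,\cdot)$ is bounded by $C/k$ and is $C$-Lipschitz. Moreover, $|Q_k-Q_l|\le C|1/k-1/l|$ and $Q_k(t+s,\theta)=\mathbb EQ_k(t,\theta+\sqrt sZ)$.

(b) If $t>0$ and $\theta,\theta'\in\mathcal A$, then
$$|Q_k(t+s,\theta')-Q_k(t,\theta)|\le C\,\frac{\|\theta'-\theta\|+\sqrt s}{k\sqrt t}.$$

(c) If $t>0$ and $h\in V$, then
$$\partial_h\Psi_t(\theta)=t^{-1/2}\,\mathbb E\big[\Psi(\theta+\sqrt tZ)\langle\Sigma^+h,Z\rangle\big]. \tag{3}$$
If also $b\in V$, then $|kQ_k(t,\theta)-\partial_b\Psi_t(\theta)|\le C/(k\sqrt t)$.

*Proof.* Part (a) holds because $\Psi_t$ is $C$-Lipschitz and Gaussian convolutions form a semigroup.

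Differentiating the Gaussian density on $V$ gives (3). Its right side is Lipschitz in $\theta\in\mathbb R^d$, with constant $C\|h\|/\sqrt t$. This proves (c). It also shows that
$$|\Psi_t(\theta+h+h')-\Psi_t(\theta+h)-\Psi_t(\theta+h')+\Psi_t(\theta)|\le C\|h\|\|h'\|/\sqrt t$$
whenever one of $h,h'$ lies in $V$. Taking $h=b/k$ and $h'=\theta'-\theta$ gives (b) for $s=0$. The last identity in (a) gives the general case. ∎

The next lemma says that a walk with drift $-x_k$, stopped at a random time, is nearly unchanged by Gaussian smoothing on a scale larger than its steps.

**Lemma A.3 (A random drift removes lattice effects).** Let $K\le k\le2K$ be positive integers and $L=\lceil K^{3/5}\rceil$. Let $J$ be uniform on $\{L,\dots,2L-1\}$ and independent of the data. For deterministic $x\in V$, let $\pi_x$ be the law of $\sum_{l=1}^J(\xi_l-\nu_lx)$. Set

$$\mathcal E(x)=\sup_{g,\sigma}\Big|\int\big(\mathbb Eg(w+\sigma Z)-g(w)\big)\,\pi_x(dw)\Big|,$$

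where $g:V\to[-1,1]$ is $1$-Lipschitz and $0\le\sigma\le2n_{\max}K^{1/40}$. Then $\mathbb E\,\mathcal E(x_k)\le CK^{-\delta}$.

*Proof.* The function $\mathcal E$ is a supremum of continuous functions, hence measurable, and $\mathcal E\le2$. We may assume that $K$ is large and that $d'=\dim V\ge1$. Put $\varepsilon=K^{-\delta}$. Call $x$ *good* if $\|x\|\le K^{-2/5}$. By Lemma A.1(a), $x_k$ fails to be good with probability at most $CK^{-1/5}$.

**1. Reduction to a Fourier integral.** Fix a Schwartz probability density $\eta$ on $V$ whose Fourier transform is supported in the unit ball. For instance, take the normalized square of the inverse transform of a real even bump function supported in the ball of radius $1/2$. Let $p_x$ be the convolution of $\pi_x$ with $\varepsilon^{-d'}\eta(\cdot/\varepsilon)$. Let $p_{x,\sigma}$ be the convolution of $p_x$ with the law of $\sigma Z$. Since $g$ is bounded and Lipschitz,

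$$\mathcal E(x)\le C\varepsilon+\sup_\sigma\int_V|p_{x,\sigma}-p_x|.$$

For good $x$, both densities have second moment at most $C(L+L^2K^{-4/5}+K^{1/20})\le CL$. Their mass outside the centered ball of radius $\sqrt L/\varepsilon$ is thus at most $C\varepsilon^2$. Inside the ball, apply Cauchy–Schwarz and Plancherel's theorem, using
$$\big(1-e^{-\sigma^2\langle u,\Sigma u\rangle/2}\big)^2\le C\min\{1,K^{1/40}\|u\|\}.$$
For good $x$, this gives

$$
\mathcal E(x)\le C\varepsilon+C\big(\varepsilon^{-d'}L^{d'/2}\mathcal J(x)\big)^{1/2},\qquad
\mathcal J(x)=\int_{u\in V,\ \|u\|\le1/\varepsilon}|\widehat\pi_x(u)|^2\min\{1,K^{1/40}\|u\|\}\,du. \tag{4}
$$

Let $\chi(u,s)=\mathbb E\exp(\mathrm i\langle u,\xi_1\rangle-\mathrm is\nu_1)$. With $s=\langle u,x\rangle$, we have $\widehat\pi_x(u)=\chi(u,s)^L\,L^{-1}\sum_{j=0}^{L-1}\chi(u,s)^j$. Hence

$$|\widehat\pi_x(u)|^2\le|\chi(u,s)|^{2L}\,\min\Big\{1,\frac4{L^2|1-\chi(u,s)|^2}\Big\}. \tag{5}$$

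For good $x$ and $\|u\|\le1/\varepsilon$, we have $|s|\le K^{-3/10}$.

**2. The first factor in (5).** Put

$$\rho(u,s)=\big(1-|\chi(u,s)|^2\big)^{1/2}=2^{-1/2}\big\|e^{\mathrm i\langle u,\xi_1-\xi_2\rangle-\mathrm is(\nu_1-\nu_2)}-1\big\|_2.$$

The second expression shows that $\rho$ is even and subadditive on $V\times\mathbb R$, and that $\rho(0,s)\le C|s|$. Therefore $\rho(u,0)^2\le2\rho(u,s)^2+Cs^2$. For $|s|\le K^{-3/10}$ we have $Ls^2\le2$, so

$$|\chi(u,s)|^{2L}\le e^{-L\rho(u,s)^2}\le Ce^{-L\rho(u,0)^2/2}. \tag{6}$$

The right side does not depend on $x$.

Since $\xi_1$ is bounded and $\Sigma$ is positive definite on $V$, there is $r_0>0$ such that $\rho(h,0)\ge c\|h\|$ for $h\in V$ with $\|h\|\le2r_0$. On any closed ball of radius $r_0$ in $V$, let $u_0$ minimize $\rho(\cdot,0)$. For $u$ in that ball,
$$c\|u-u_0\|\le\rho(u-u_0,0)\le\rho(u,0)+\rho(u_0,0)\le2\rho(u,0).$$
The integral of $e^{-L\rho(u,0)^2/2}$ over the ball is thus at most $CL^{-d'/2}$. Covering by $C\varepsilon^{-d'}$ such balls gives

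$$\int_{u\in V,\ \|u\|\le1/\varepsilon}e^{-L\rho(u,0)^2/2}\,du\le C\varepsilon^{-d'}L^{-d'/2}. \tag{7}$$

**3. The second factor in (5).** Fix $u\in V\setminus\{0\}$. Put $\lambda=K^{-11/20}$ and

$$\mathcal R_u=\{s:\ |s|\le K^{-3/10},\ |1-\chi(u,s)|\le\lambda\}.$$

Suppose $s_0\in\mathcal R_u$. Then
$$\mathbb E\big|e^{\mathrm i\langle u,\xi_1\rangle-\mathrm is_0\nu_1}-1\big|^2=2\operatorname{Re}(1-\chi(u,s_0))\le2\lambda.$$
Since $\nu_1$ is bounded and has mean one, for large $K$ and all $|s|\le K^{-3/10}$ we get
$$|\partial_s\chi(u,s)+\mathrm i|\le C\sqrt\lambda+C|s-s_0|\le\tfrac12.$$
Thus $|\chi(u,s)-\chi(u,s_0)|\ge|s-s_0|/2$ in this range. It follows that $\mathcal R_u$ lies in a deterministic interval of length $8\lambda$.

The variable $\langle u,\xi_1\rangle/\|u\|$ is bounded, with variance bounded below uniformly in $u$. By Berry–Esseen, $\langle u,W_k/k\rangle/\|u\|$ lies in any interval of length $r$ with probability at most $C(r\sqrt K+K^{-1/2})$. By Lemma A.1(a), $\|x_k-W_k/k\|\le K^{-3/4}$ outside an event of probability $CK^{-1/4}$. Taking $r=8\lambda/\|u\|+2K^{-3/4}$ gives

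$$\mathbb P\big(\langle u,x_k\rangle\in\mathcal R_u\big)\le C\big(K^{-1/4}+K^{-1/20}/\|u\|\big). \tag{8}$$

If $|s|\le K^{-3/10}$ and $s\notin\mathcal R_u$, the second factor in (5) is at most $4/(L\lambda)^2\le4K^{-1/10}$.

**4. Conclusion.** By (5), (6) and Step 3, for $0<\|u\|\le1/\varepsilon$,

$$\mathbb E\big[\mathbf 1_{\{x_k\text{ good}\}}|\widehat\pi_{x_k}(u)|^2\big]\le Ce^{-L\rho(u,0)^2/2}\big(K^{-1/10}+K^{-1/20}/\|u\|\big).$$

The last bracket, multiplied by $\min\{1,K^{1/40}\|u\|\}$, is at most $2K^{-1/40}$. Fubini's theorem and (7) yield
$$\mathbb E\big[\mathbf 1_{\{x_k\text{ good}\}}\mathcal J(x_k)\big]\le CK^{-1/40}\varepsilon^{-d'}L^{-d'/2}.$$
By (4) and Jensen's inequality,
$$\mathbb E\,\mathcal E(x_k)\le C\big(K^{-1/5}+K^{-\delta}+K^{d'\delta-1/80}\big).$$
Finally, $d'\delta-1/80\le d\delta-(d+1)\delta=-\delta$. ∎

For $K\le k<2K$ with $K\in\{1,2,4,\dots\}$, set $t_k=K^{-39/20}$ and

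$$\widetilde\Delta_k=Q_k(t_k,\theta^\star+W_k/k).$$

Note that $k^{-39/40}\le\sqrt{t_k}\le2k^{-39/40}$.

**Lemma A.4 (Cancellation across sizes).** If $F_0=0$, then for all $1\le k_1\le k_2$,

$$\Big\|\sum_{k=k_1}^{k_2}(\Delta_k-\widetilde\Delta_k)\Big\|_1\le Ck_1^{-\delta}.$$

*Proof.* By summing a geometric series, it suffices to prove the bound $CK^{-\delta}$ when $K\le k_1\le k_2<2K$ and $K$ is a power of two. Each summand is $O(1/K)$, so we may assume $K$ is large. Put $t=K^{-39/20}$ and $L=\lceil K^{3/5}\rceil$. All sums over $k$ below run from $k_1$ to $k_2$.

**1. Averaging over nearby sizes.** For $l\ge K$, define
$$G_l(\theta)=Q_l(0,\theta)-Q_l(t,\theta),\qquad \zeta_l=G_l(\theta_l).$$
Then $|\zeta_l|\le C/K$. Lemmas A.1 and A.2(b) give
$$\|\Delta_k-Q_k(0,\theta_k)\|_1\le CK^{-3/2},\qquad \|\widetilde\Delta_k-Q_k(t,\theta_k)\|_1\le CK^{-1-1/40}.$$
It is therefore enough to bound $\|\sum_k\zeta_k\|_1$.

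Let $\bar\zeta_k=L^{-1}\sum_{j=L}^{2L-1}\zeta_{k+j}$. Shifting the range of summation by $j$ changes at most $2j$ terms, so $|\sum_k(\zeta_k-\bar\zeta_k)|\le CL/K$.

The variable $\bar\zeta_k-\mathbb E[\bar\zeta_k\mid\mathcal F_k]$ is bounded by $C/K$, is $\mathcal F_{k+2L}$-measurable, and is centered given $\mathcal F_k$. Two such variables are thus orthogonal when their indices differ by at least $2L$. Their sum has $L^2$ norm at most $C\sqrt{L/K}\le CK^{-1/5}$. It remains to show that

$$\big\|\mathbb E[\bar\zeta_k\mid\mathcal F_k]\big\|_1\le CK^{-1-\delta}. \tag{9}$$

**2. The local walk.** For $j\le2L$, put $R_j=\sum_{l=k+1}^{k+j}(\xi_l-\nu_lx_k)$. We have the exact identities

$$M_{k+j}-M_k=\frac1{T_{k+j}}\sum_{l=k+1}^{k+j}(y_l-\nu_lM_k),\qquad A(M_{k+j}-M_k)=\frac{R_j}{T_{k+j}}.$$

The first gives $\|M_{k+j}-M_k\|_2\le C(\sqrt L+LK^{-1/2})/K\le C\sqrt L/K$. The derivative of $\Gamma$ is Lipschitz and $|T_{k+j}/T_k-1|\le CL/K$, so the second gives

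$$\|\theta_{k+j}-\theta_k-R_j/T_k\|\le C\big(\|M_k\|+\|M_{k+j}\|+L/K\big)\|M_{k+j}-M_k\|.$$

By Cauchy–Schwarz, the expectation of the right side is at most $C(K^{-1/2}+L/K)\sqrt L/K\le CK^{-11/10}$. By Lemma A.2(a), $G_k$ is $C$-Lipschitz and $|G_{k+j}-G_k|\le CL/K^2$. Hence

$$\|\zeta_{k+j}-G_k(\theta_k+R_j/T_k)\|_1\le CK^{-11/10}. \tag{10}$$

**3. Applying Lemma A.3.** Condition on $\mathcal F_k$. The function $g(w)=KQ_k(0,\theta_k+w/T_k)$ on $V$ is then fixed, bounded by $C$ and $C$-Lipschitz. With $\sigma=T_k\sqrt t\le2n_{\max}K^{1/40}$,

$$KG_k(\theta_k+w/T_k)=g(w)-\mathbb E_Z\,g(w+\sigma Z).$$

The average over $L\le j<2L$ of the conditional laws of $R_j$ is $\pi_{x_k}$. Together with (10), this bounds the left side of (9) by $CK^{-11/10}+CK^{-1}\mathbb E\,\mathcal E(x_k)$. Lemma A.3 completes the proof. ∎

**Lemma A.5 (Gaussian approximation of subset averages).** Let $g:V\to[-1,1]$ be $\Lambda$-Lipschitz, let $1\le k<m$, and put $h(w)=\mathbb Eg\big(\frac kmw+\sqrt{k(1-k/m)}\,Z\big)$. Then

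$$\|\mathsf Ug(W_k)-h(W_m)\|_2^2\le C\Lambda\log(ek)+(m-1)^{-1/2}.$$

*Proof.* Let $S,S'$ be independent uniform $k$-subsets of $[m]$, independent of the data, and write $W_S=\sum_{j\in S}\xi_j$. The left side equals

$$\mathbb E\big[(g(W_S)-h(W_m))(g(W_{S'})-h(W_m))\big].$$

Fix $S$ and $S'$. The product is a function of four independent sums, over $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and the remaining indices. It is $C\Lambda$-Lipschitz in each of the first three, which have at most $k$ terms. The fourth enters only through $h$, so the Lipschitz constant there is $C\Lambda k/m$. By (F2), replacing the $\xi_j$ by independent copies of $Z$ changes the expectation by at most

$$C\Lambda\big(\log(ek)+\tfrac km\log(em)\big)\le C\Lambda\log(ek).$$

Here we used that $\log(ex)/x$ decreases on $[1,\infty)$.

After this replacement, the pair $(W_S-\frac kmW_m,\ W_{S'}-\frac kmW_m)$ is Gaussian and independent of $W_m$. Each component has covariance $k(1-k/m)\Sigma$. The cross-covariance is $\varrho$ times this matrix, where

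$$\varrho=\frac{|S\cap S'|-k^2/m}{k(1-k/m)}.$$

Given $W_m$, both factors in the product are centered. By (F3), its conditional expectation is at most $|\varrho|$. Finally, $|S\cap S'|$ is hypergeometric, with mean $k^2/m$ and variance $k^2(1-k/m)^2/(m-1)$. Thus $\mathbb E|\varrho|\le(m-1)^{-1/2}$. ∎

## B Additional Proofs

### B.1 Proof of Theorem 3.2

The value, both approximations and the terms of $B_i$ are additive in the two summands of $F$. We treat the summands separately.

**1. The smooth summand.** Let $\Psi=0$. Lemma A.1(b), with $F_0$ in place of $\Gamma$, gives $\|\Delta_k-a_i/k\|_2\le Ck^{-3/2}$. The series $B_i$ thus converges, and its tail after $m$ terms is $O(m^{-1/2})$. By (F1), $\|\mathsf U\Delta_k-\mathbb E\Delta_k\|_2\le C/(k\sqrt m)$. Summing in (2) gives
$$\|I\phi_i^I-a_iH_m-B_i\|_2\le CH_m/\sqrt m.$$
This proves part 3, and parts 1 and 2 for this summand.

From now on let $F_0=0$. Put

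$$\tau_k=\frac1k-\frac1m=\frac{m-k}{km},\qquad q_k=Q_k(1/k,\theta^\star),\qquad \widehat q_k=Q_k(\tau_k,\theta_m).$$

**2. Convergence of $B_i$.** We have $k\widetilde\Delta_k=\psi_k(W_k)$, where $\psi_k(w)=kQ_k(t_k,\theta^\star+w/k)$. By Lemma A.2, $\psi_k$ is bounded by $C$ and is $Ck^{-1/40}$-Lipschitz on $V$. By (F2),
$$|\mathbb E\widetilde\Delta_k-Q_k(t_k+1/k,\theta^\star)|\le Ck^{-1-1/40}\log(ek).$$
By Lemma A.2(b), $|Q_k(t_k+1/k,\theta^\star)-q_k|\le Ck^{-1-19/40}$. Together with Lemma A.4, these give

$$\Big|\sum_{k=k_1}^{k_2}(\mathbb E\Delta_k-q_k)\Big|\le Ck_1^{-\delta}. \tag{11}$$

Hence $B_i$ converges and $|B_i|\le C$. By enlarging $C$, we may now assume $m\ge4$. Let $\ell=\lfloor\sqrt m\rfloor$.

**3. Small coalitions.** For $\theta\in\mathcal A$ and $1\le k\le m$,

$$|Q_k(\tau_k,\theta)-q_k|\le C\,\frac{1+\sqrt m\,\|\theta-\theta^\star\|}{\sqrt{km}}. \tag{12}$$

For $k\le m/2$, this follows from Lemma A.2(b), since $\tau_k\ge1/(2k)$. For $k>m/2$, it follows from $|Q_k|\le C/k$. We also have $\|\theta_m-\theta^\star\|_1\le C/\sqrt m$ and $|\Delta_k|\le C/k$. Thus (12) and (F1) give

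$$\|\widehat q_k-q_k\|_1+\|\mathsf U\Delta_k-\mathbb E\Delta_k\|_1\le \frac C{\sqrt{km}}\qquad(1\le k\le m). \tag{13}$$

The sum of these bounds over $k\le\ell$ is at most $Cm^{-1/4}$.

**4. Large coalitions.** Let $\ell<k<m$. Lemma A.5, applied to a constant multiple of $\psi_k$, gives

$$\big\|\mathsf U\widetilde\Delta_k-Q_k(t_k+\tau_k,\theta^\star+W_m/m)\big\|_1\le\frac Ck\Big(k^{-1/80}\sqrt{\log(ek)}+m^{-1/4}\Big)\le Ck^{-1-\delta},$$

because $\delta\le1/160$. By Lemmas A.1(a) and A.2(b),

$$\big\|Q_k(t_k+\tau_k,\theta^\star+W_m/m)-\widehat q_k\big\|_1\le C\,\frac{\sqrt{t_k}+1/m}{k\sqrt{\tau_k}}\le Ck^{-1-19/40}\sqrt{\frac m{m-k}}.$$

Splitting at $m/2$ shows that the last bound sums to $O(\ell^{-19/40})$. For $k=m$, both $\widetilde\Delta_m$ and $\widehat q_m$ are $O(1/m)$. Therefore

$$\sum_{k=\ell+1}^m\|\mathsf U\widetilde\Delta_k-\widehat q_k\|_1\le C\ell^{-\delta}. \tag{14}$$

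**5. Conclusion.** By (2),

$$
\begin{aligned}
I\phi_i^I-I\widehat\Xi_i^I-B_i={}&\sum_{k=1}^{\ell}\big[(\mathsf U\Delta_k-\mathbb E\Delta_k)+(q_k-\widehat q_k)\big]-\sum_{k=\ell+1}^\infty(\mathbb E\Delta_k-q_k)\\
&+\mathsf U\sum_{k=\ell+1}^m(\Delta_k-\widetilde\Delta_k)+\sum_{k=\ell+1}^m(\mathsf U\widetilde\Delta_k-\widehat q_k).
\end{aligned}
$$

Bound the four sums in $L^1$ by (13), (11), Lemma A.4 and (14), respectively. The total is at most $Cm^{-\delta/2}=Cm^{-\gamma}$, which proves part 2. Summing (13) over all $k\le m$ gives $\|I\widehat\Xi_i^I-I\Xi_i^I\|_1\le C$. Since $|B_i|\le C$, part 1 follows. ∎

### B.2 Proof of Corollary 3.3

Put $\Psi^{(r)}(h)=(\Psi(\theta^\star+rh)-\Psi(\theta^\star))/r$. These functions vanish at zero, share a Lipschitz constant, and converge to $\dot\Psi$ on $V$ as $r\downarrow0$. For $z\in V$, (3) gives

$$\partial_b\Psi_{r^2t}(\theta^\star+rz)=t^{-1/2}\,\mathbb E\big[\Psi^{(r)}(z+\sqrt tZ)\langle\Sigma^+b,Z\rangle\big].$$

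By dominated convergence and Gaussian integration by parts,

$$\partial_b\Psi_{r^2t}(\theta^\star+rz)\longrightarrow\mathbb Ef(z+\sqrt{t_0}\,Z)\qquad\text{as }r\downarrow0,\ t\to t_0>0. \tag{15}$$

Take $r=k^{-1/2}$, $t=1$ and $z=0$. With Lemma A.2(c), this gives $kq_k\to\mathbb Ef(Z)$. Hence $I\Xi_i^I/\log I\to\bar a_i$.

Under the additional hypothesis, $\Psi^{(r)}(h)-\dot\Psi(h)=O(r^\alpha\|h\|^{1+\alpha})$. The same computation gives $kq_k=\mathbb Ef(Z)+O(k^{-\alpha/2}+k^{-1/2})$, so $I\Xi_i^I=\bar a_iH_m+O(1)$. Both assertions now follow from Theorem 3.2(1). ∎

### B.3 Proof of Theorem 3.4

**1. Convergence in law.** For $z\in V$, define

$$\omega_m(z)=\sum_{k=1}^{m-1}\big[Q_k(\tau_k,\theta^\star+z/\sqrt m)-q_k\big].$$

We have
$$\sum_{k=1}^{m-1}\frac1{k\sqrt{\tau_k}}=\sqrt m\sum_{k=1}^{m-1}\frac1{\sqrt{k(m-k)}}\le C\sqrt m.$$
By Lemma A.2(b), each $\omega_m$ is therefore $C$-Lipschitz. The same lemma and Lemma A.1(a) give
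$$\big\|I(\widehat\Xi_i^I-\Xi_i^I)-\omega_m(W_m/\sqrt m)\big\|_1\le C/\sqrt m.$$

Write $\omega_m(z)$ as the integral over $0<s\le1-1/m$ of $m$ times its summand at $k=\lceil ms\rceil$. By (12) and $|Q_k|\le C/k$, this integrand is bounded in absolute value by

$$C\min\{1/s,\ (1+\|z\|)/\sqrt s\}. \tag{16}$$

Apply Lemma A.2(c) and (15) with $r=m^{-1/2}$ and $t=m/k-1$. For each $s\in(0,1)$, the integrand tends to
$$s^{-1}\big(\mathbb Ef(z+\sqrt{1/s-1}\,Z)-\mathbb Ef(Z)\big).$$
Since $f$ is homogeneous of degree zero, dominated convergence gives $\omega_m(z)\to\omega(z)$. The common Lipschitz bound makes the convergence locally uniform. By the central limit theorem, $\omega_m(W_m/\sqrt m)$ converges in law to $\omega(Z)$. Theorem 3.2(2) gives the stated limit.

**2. Shape of the limit.** By (F3), in $L^2$ of the law of $Z$,

$$\omega=\sum_{r\ge1}f^{[r]}\int_0^1s^{r/2-1}\,ds=\sum_{r\ge1}\frac2r\,f^{[r]}.$$

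Thus $\omega(Z)$ has positive variance whenever $f(Z)$ does. Integrating (16) gives $|\omega(z)|\le C\log(e+\|z\|)$, so
$$\mathbb P(|\omega(Z)|>y)\le\mathbb P(\|Z\|>e^{y/C}-e).$$
This decays faster than the tail of any nondegenerate Gaussian variable.

**3. Lower bound.** Let $X_I=I(\phi_i^I-\Xi_i^I)$, and let $X_I'$ and $Z'$ be independent copies of $X_I$ and $Z$. The triangle inequality gives $2I\,\mathbb E|\phi_i^I-r_I|\ge\mathbb E|X_I-X_I'|$. By Step 1 and the portmanteau theorem, the lower limit of the right side is at least $\mathbb E|\omega(Z)-\omega(Z')|>0$. ∎

### B.4 Proof of Proposition 4.1

Take $F_0=0$ and $\Gamma=\mathrm{id}$. Then $\theta^\star=0$, $b=(1,1)/2$ and $\xi_j=\epsilon_jb$, so $V$ is the diagonal. On $V$ we have $f(z)=\frac12\mathbf 1_{\{z_1<0\}}$. Corollary 3.3 gives the limit $1/4$.

At size $k\ge1$, DU-Shapley draws $2k$ of the $2m$ points. Let $Y\in\mathbb Z^2$ be their sum. By homogeneity of $F$, the marginal contribution is

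$$\frac{F(Y+(1,1))}{2k+2}-\frac{F(Y)}{2k}=\frac{\mathbf 1_{\{\min(Y_1,Y_2)<0\}}}{2k+2}+O\Big(\frac{\|Y\|}{k^2}\Big). \tag{17}$$

For $r=1,2$, let $S_r\subseteq[m]$ be the set of owners whose $r$-th point is drawn. These sets are independent of the signs, and $Y_r=\sum_{j\in S_r}\epsilon_j$. In particular, $\mathbb E\|Y\|^2=2k$. Each $|S_r|$ is hypergeometric with mean $k$ and variance at most $k$, and $\mathbb E|S_1\cap S_2|\le k^2/m$.

Consider any sequence with $k\to\infty$ and $k/m\to0$. The owners in $S_1\cap S_2$ contribute $o_{\mathbb P}(\sqrt k)$ to $Y$. Given $S_1,S_2$, the remaining parts of $Y_1$ and $Y_2$ are independent sums of $k(1+o_{\mathbb P}(1))$ signs. Hence $Y/\sqrt k$ converges in law to a standard Gaussian vector in $\mathbb R^2$. It follows that $k$ times the expectation of (17) tends to $\frac12\cdot\frac34=\frac38$.

Since the sequence was arbitrary, this convergence is uniform over $\log I\le k\le I/\log I$. Every marginal contribution is $O(1/(k+1))$, so the other sizes contribute $O(\log\log I)$ in total. Therefore $I\,\mathbb E\widehat\phi^I_{i,\mathrm{DU}}/\log I\to3/8$.

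Finally, $I\widehat\phi^I_{i,\mathrm{DU}}/\log I$ is bounded by a deterministic constant. If $\widehat\phi^I_{i,\mathrm{DU}}/\phi_i^I$ tended to $1$ in probability, this variable would tend to $1/4$ in probability and hence in mean. That contradicts the limit $3/8$. ∎
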